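\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Memory and deviations of recursive regression estimators]{The memory required for optimal large and moderate deviations in the recursive estimation of a regression function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to constant factors, which large and moderate deviation exponents a recursive estimator of a regression function at a point can have. For smoothness $\beta$ in dimension $d$, the best exponent at level $t$ is of order $nt^{2+d/\beta}$. We prove that an estimator keeping $b\geq C\log n$ bits can attain a fraction $\eta(t)\leq 1$ of this exponent, at all levels $t$ simultaneously, if and only if $\int\eta(t)\log(1/t)\,dt/t$ is at most of order $b$. In particular, $O(\log n)$ bits suffice for any one level, while order $\log^2n$ bits are necessary and sufficient for all levels together. No stable stochastic approximation algorithm of fixed dimension, averaged or not, is therefore as concentrated as the best nonrecursive estimator: the dimension has to grow like $\log n$. The lower bound comes from an information inequality valid for every recursion on independent, identically distributed data.
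\end{abstract}

\maketitle

\section{Introduction}

Independent copies $(X_1,Y_1),(X_2,Y_2),\ldots$ of a random vector $(X,Y)\in\R^d\times\R$ with density $g$ are observed one at a time. We write $f$ for the density of $X$, set $r(u)=\E(Y|X=u)$, and fix a point $x$ with $f(x)>0$. A recursive estimator of $r(x)$ keeps a short summary of the past, updates it with the new observation, and then discards that observation. The classical example, for $d=1$, is the algorithm of P. R\'ev\'esz \cite{Rev77}, with the averaged version due to A. Mokkadem, M. Pelletier and Y. Slaoui \cite{Mok09}:
\begin{equation}\label{eq:rev}
\begin{aligned}
r_n(x)&=r_{n-1}(x)+\frac{\gamma_n}{h_n}K\Big(\frac{x-X_n}{h_n}\Big)\big(Y_n-r_{n-1}(x)\big),\\
\overline r_n(x)&=\frac{\sum_{k\leq n}q_kr_k(x)}{\sum_{k\leq n}q_k}.
\end{aligned}
\end{equation}
Here $K$ is a kernel, and $(\gamma_n)$, $(h_n)$, $(q_n)$ are stepsizes, bandwidths and weights.

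Deviation probabilities were studied by D. Louani \cite{Lou99} and C. Joutard \cite{Jou06} for the Nadaraya--Watson estimator, and by A. Mokkadem, M. Pelletier and B. Thiam \cite{Mok08} for its semi-recursive version. Y. Slaoui \cite{Sla13} considered $\overline r_n$ and compared the three rate functions, to decide which estimator is the most concentrated around $r(x)$. Behind this comparison lies a general question: \emph{how concentrated can a recursive estimator be?} We answer it by treating all recursive estimators at once.

Let us first describe what is possible without recursion. One studies
\[
\PP\big[v_n|\widehat r_n-r(x)|>1\big],
\]
and speaks of large deviations when $(v_n)$ is constant and of moderate deviations when $v_n\to\infty$. The order of minus the logarithm of this probability is called the speed. Over a class of smoothness $\beta$, the best speed is
\[
nv_n^{-p},\qquad p=2+d/\beta,
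\]
and it is attained with a bandwidth of order $v_n^{-1/\beta}$; for results of this type see A. Korostelev \cite{Kor96} and A. Ben-Hamou and A. Guyader \cite{Ben23}. In the setting of \cite{Sla13}, where $d=1$ and $\beta=2$, this is the speed $nh_n/v_n^2$ at the boundary of the condition $v_nh_n^2\to0$. A given bandwidth thus suits one scale of deviations. A nonrecursive estimator can combine all bandwidths, by the interval method of O. Lepski \cite{Lep90} as used by L. Devroye et al.\ \cite{Dev16}, and so have the best speed for every $(v_n)$.

Our first aim is to characterize the deviation bounds
\begin{equation}\label{eq:eff}
\PP\big[|\widehat r_n-r(x)|>t\big]\leq2\exp\big(-nt^p\eta(t)\big),\qquad n^{-1/p}\leq t\leq1,
\end{equation}
that a recursive estimator with $b\geq C\log n$ bits of memory can satisfy uniformly over the class. We show that, up to a constant factor in $\eta$, they are exactly those for which
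\begin{equation}\label{eq:test}
\eta\leq1\qquad\text{and}\qquad \I_n(\eta):=\int_{n^{-1/p}}^1\eta(t)\log\frac1t\,\frac{dt}t\leq b .
\end{equation}
The integral has a simple reading. Each dyadic level $t$ calls for a running sum with bandwidth $t^{1/\beta}$. This sum must collect about $t^{-2}$ nonzero terms before a shift of size $t$ becomes visible, which takes order $\log(1/t)$ bits, and it must run during a fraction $\eta(t)$ of the time. The lower bound says that no encoding and no data-driven choice of bandwidth can share these costs between levels. In particular, the best speed at all scales requires order $\log^2n$ bits. With less memory it already fails under one fixed Gaussian regression model.

Our second aim is to draw the consequence for algorithms such as \eqref{eq:rev}, whose state is a vector of real numbers. For stable recursions in $\R^D$, we prove that the best constant $\eta$ in \eqref{eq:eff} is of order $\min\{1,D/\log n\}$. So the gap with nonrecursive estimation cannot be closed by tuning stepsizes, weights or kernels, or by coupling a fixed number of algorithms in a stable way.

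Memory lower bounds in nonparametric regression were obtained by T. Zhang and N. Simon \cite{Zha21} and by M. Quan and Z. Lin \cite{Qua22}. They concern the estimation of the whole function, where the answer itself is long. Here the answer fits in $O(\log n)$ bits, and the obstruction lies in the computation. The closest earlier work is that of M. Braverman, S. Garg and D. Woodruff \cite{Bra20} on the coin problem; see also \cite{Bra21} and the survey \cite{Ber24}. They showed that following the majority of $n$ tosses takes order $\log n$ bits, and that these costs add up over several coins, for a fixed error probability. We borrow from them the idea of splitting the entropy of the present state according to the age of the information it holds. We also use the principle that a short message carries little information on a sub-Gaussian score, as in L. Barnes, Y. Han and A. \"Ozg\"ur \cite{Bar20}. Our inequality (Theorem \ref{th:info}) controls exponentially small errors, and applies to correlated alternatives which become visible on very different time scales. Both features are needed for \eqref{eq:test}.

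\section{Assumptions and main results}

We begin with the class of procedures to which our results apply.

\begin{definition}
Let $b\geq1$. A \emph{$b$-bit recursion} on observations $Z_1,\ldots,Z_n$ is a sequence
\[
M_i=F_i(M_{i-1},Z_i,U_i),\qquad 1\leq i\leq n,
\]
with values in a set of at most $2^b$ elements. Here $M_0$ is nonrandom, the $U_i$ are independent uniform variables, independent of the data, and the $F_i$ are arbitrary measurable maps, which may depend on $n$. A \emph{$b$-bit estimator} is a function of $M_n$, with $Z_i=(X_i,Y_i)$.
\end{definition}

Only what is carried from one observation to the next is counted. The time index, the randomization and the computations within an update are free.

Fix $\beta>0$. Let $\Sigma(\beta,L)$ be the set of functions on $\R^d$ whose partial derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $L$, those of the highest order being H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Let $\G$ be the set of densities $g$ satisfying the following assumptions.
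\begin{itemize}
\item[(A1)] The functions $f$ and $a=rf$ belong to $\Sigma(\beta,L)$.
\item[(A2)] $f(x)\geq1/L$.
\item[(A3)] $\int_\R e^{|y|}g(u,y)\,dy\leq L$ for all $u\in\R^d$.
\end{itemize}
We take $L\geq L_0(\beta,d)\geq1$, so that $\G$ contains the Gaussian regression models described in Section \ref{sec:proofs}. Throughout, $n\geq2$, $p=2+d/\beta$ and $\tau_n=n^{-1/p}$. The letters $c,C$ denote positive constants which, unless stated otherwise, depend only on $\beta,d,L$. The symbol $\asymp$ means equality up to such factors.

\begin{definition}
Let $\eta:[\tau_n,1]\to[0,\infty)$ be measurable. An estimator \emph{has efficiency} $\eta$ if \eqref{eq:eff} holds for every $g\in\G$.
\end{definition}

\subsection{The attainable deviation bounds}

Recall that $\I_n(\eta)$ is defined in \eqref{eq:test}.

\begin{theorem}[Necessity of the integral condition]\label{th:nec}
If a $b$-bit estimator has efficiency $\eta$, then $\eta\leq C$ and $\I_n(\eta)\leq C(b+\log n)$.
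\end{theorem}

\begin{theorem}[Sufficiency of the integral condition]\label{th:suf}
Let $0\leq\eta\leq1$ be such that $t^p\eta(t)$ is nondecreasing. If $b\geq C\log n$ and $\I_n(\eta)\leq b$, then some nonrandomized $b$-bit estimator has efficiency $c\eta$.
\end{theorem}

\paragraph{Comment.}
The monotonicity assumption is no restriction, because the left side of \eqref{eq:eff} is nonincreasing in $t$. Order $\log n$ bits are needed merely to write down an estimate with precision $\tau_n$. We do not identify the best constants.

\begin{cor}[Efficiency on a range of levels]\label{cor}
Let $b\geq C\log n$ and $\tau_n\leq s\leq s'/2\leq1/2$. Let $\eta^*$ be the supremum of the constants $\eta_0$ such that some $b$-bit estimator has efficiency $\eta_0\one_{[s,s']}$. Then
\[
\eta^*\asymp\min\Big\{1,\frac b{\log(s'/s)\log(1/s)}\Big\}.
\]
For the whole range $[\tau_n,1]$, this gives $\eta^*\asymp\min\{1,b/\log^2n\}$.
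\end{cor}

With $O(\log n)$ bits one can thus have the best speed at all levels above $\exp(-\sqrt{\log n})$. Among polynomially small levels, the same memory covers only a bounded number of dyadic scales.

\subsection{Deviations under a fixed law}

Deviation principles such as those of \cite{Lou99,Mok08,Sla13} are stated for a fixed density $g$. The threshold $\log^2n$ is the same in that formulation. Call $(v_n)$ \emph{admissible} if $v_n\geq1$ and $nv_n^{-p}\to\infty$.

\begin{theorem}[The threshold $\log^2n$]\label{th:fixed}
\leavevmode
\begin{enumerate}
\item[(i)] There is a single recursion, not depending on the horizon and using $O(\log^2n)$ bits at time $n$, whose outputs satisfy, for every $g\in\G$ and every admissible $(v_n)$,
\[
\limsup_{n\to\infty}\frac{v_n^p}n\log\PP\big[v_n|\widehat r_n-r(x)|>1\big]\leq-c .
\]
\item[(ii)] Let $\widehat r_n$ be any $b_n$-bit estimators with $\liminf b_n/\log^2n=0$. Then there are a Gaussian regression model $g\in\G$ and an admissible sequence $v_n\to\infty$ for which this upper limit equals $0$.
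\end{enumerate}
\end{theorem}

\subsection{Stochastic approximation algorithms}

One real number can store a whole sample in its digits, so a statement on real-valued algorithms requires some regularity. We only ask that rounding errors grow at most polynomially.

\begin{definition}
Consider $\theta_i=F_i(\theta_{i-1},X_i,Y_i)\in\R^D$, with $\theta_0$ nonrandom, and $\widehat r_n=G(\theta_n)$. For $\kappa\geq1$, this algorithm is \emph{$\kappa$-stable} if the following holds whenever $\max_{i\leq n}|Y_i|\leq n$. For all $i\leq i'\leq n$, we have $\|\theta_i\|_\infty\leq n^\kappa$, and the maps $\theta_i\mapsto\theta_{i'}$ and $\theta_i\mapsto\widehat r_n$ are $n^\kappa$-Lipschitz on $(\R^D,\|\cdot\|_\infty)$.
\end{definition}

For instance, if $K$ is bounded and nonnegative and $\gamma_n/h_n\to0$, as in \cite{Sla13}, then all but finitely many updates in \eqref{eq:rev} are convex combinations. That algorithm is then $2$-stable for large $n$, with $D=2$.

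\begin{theorem}[The dimension must grow like $\log n$]\label{th:dim}
Let $n\geq C$.
\begin{enumerate}
\item[(i)] If a $\kappa$-stable algorithm in $\R^D$ has efficiency $\eta$, then $\eta\leq C$ and $\I_n(\eta)\leq C\kappa D\log n$. In particular, if $\eta$ is constant, then $\eta\leq C\min\{1,\kappa D/\log n\}$.
\item[(ii)] For every $D\geq3$, some $3$-stable algorithm in $\R^D$ has the constant efficiency $c\min\{1,D/\log n\}$.
\end{enumerate}
\end{theorem}

\subsection{An information inequality for recursions}

All our lower bounds come from the next result, which is not specific to regression. Let $P$ and a finite family $(Q_j)$ be equivalent probability measures on some measurable space, with $Q_j\neq P$. With expectations taken under $P$, set
\[
\ell_j=\log\frac{dQ_j}{dP},\qquad\xi_j=e^{\ell_j}-1,\qquad\sigma_j^2=\E\xi_j^2<\infty .
\]
We assume that, for some $\Gamma\geq1$ and some $\varepsilon_j>0$:
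\begin{itemize}
\item[(B1)] $\E\big(\sum_j\lambda_j\xi_j/\sigma_j\big)^2\leq\Gamma\sum_j\lambda_j^2$ for all real $(\lambda_j)$.
\item[(B2)] $\E\xi_j^4+\E\ell_j^4\leq\varepsilon_j^2\sigma_j^2$ for all $j$, and $\sum_j\varepsilon_j^{1/7}\leq1/2$.
\item[(B3)] $n\sigma_j^2\geq1$ for all $j$.
\end{itemize}

\begin{theorem}[Information kept by a recursion]\label{th:info}
Let (B1)--(B3) hold. Let $P^M$ and $Q_j^M$ be the laws of the final state $M_n$ of a $b$-bit recursion, when the observations are independent with law $P$ and $Q_j$ respectively. Then, with $\KL$ the Kullback--Leibler divergence and $C$ an absolute constant,
\[
\sum_j\frac{\KL(P^M\|Q_j^M)}{n\sigma_j^2}\,\log\frac1{\varepsilon_j}\leq C\,\Gamma\, b .
\]
\end{theorem}

The ratio measures the fraction of the evidence against $Q_j$ that survives in the final state, and $\varepsilon_j$ measures the size of the increments in which this evidence arrives.

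\section{Proofs}\label{sec:proofs}

We set $t_j=2^{-j}$ for $j\geq0$, and write $\Pi_I$ for the projection of $\R$ onto a closed interval $I$. For a bounded function $r$, let $\PP_r$ be the Gaussian regression model in which $X\sim\mathcal N(x,\mathrm{Id})$ and $Y-r(X)$ is standard normal and independent of $X$. Fix a smooth $\psi:\R^d\to[0,1]$, equal to $1$ for $|u|\leq1/2$ and to $0$ for $|u|\geq1$, and put
\[
\psi_t(u)=3t\,\psi\big((u-x)/t^{1/\beta}\big),\qquad0<t\leq1 .
\]
There is a constant $L_1=L_1(\beta,d)$ such that, for every finite or infinite sequence $(s_k)$ in $(0,1]$,
\begin{equation}\label{eq:bumps}
s_{k+1}\leq4^{-\beta}s_k\ \text{ for all }k\quad\Longrightarrow\quad\sum_k\psi_{s_k}\in\Sigma(\beta,L_1).
\end{equation}
Indeed, the $\psi_t$ lie in a common H\"older ball by scaling, and the gradients of the $\psi_{s_k}$ are supported in disjoint annuli. Two points $u,u'$ meet at most two of these annuli, which settles the case $\beta>1$. For $\beta\leq1$, the annuli separating $u$ from $u'$ also contribute to the increment. They satisfy $s_k\leq(2|u-u'|)^\beta$, so their total contribution is $O(|u-u'|^\beta)$.

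Let $\G_0$ be the set of models $\PP_r$ with $r\in\Sigma(\beta,L_1)$. We choose $L_0$ so that $\G_0\subset\G$. The lower bounds are consequences of the following proposition.

\begin{prop}[Lower bound around any regression function]\label{prop:low}
Let $r_0$ be bounded and measurable. For an estimator $\widehat r_n$ and $0<t\leq1$, set
\[
\pi(t)=\max_{r\in\{r_0,\,r_0+\psi_t\}}\PP_r\big[|\widehat r_n-r(x)|>t\big],\qquad E(t)=\log_+\frac1{4\pi(t)} .
\]
Then $E(t)\leq Cnt^p$. If $\widehat r_n$ is a $b$-bit estimator, then
\[
\sum_{j\geq0}(j+1)\frac{E(t_j)}{nt_j^p}\leq Cb .
\]
\end{prop}

The constructions use two lemmas. The first treats a single level, and the second combines several levels.

\begin{lemma}[One level]\label{lem:one}
There are $c_0>0$ and an integer $C_0$ with the following property. If $0<t\leq1$ and $mt^p\geq1$, a nonrandomized recursion on $m$ observations, with $C\log(2m)$ bits, computes a multiple $\widetilde r$ of $t$ such that $|\widetilde r|\leq L^2$ and, for all $g\in\G$,
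\[
\E\exp\big(\lambda|\widetilde r-r(x)|\big)\leq\exp(\lambda C_0t),\qquad0<\lambda\leq c_0mt^{p-1}.
\]
\end{lemma}

\begin{lemma}[Successive projections]\label{lem:proj}
Let $\theta\in\R$. For $j_0\leq j\leq j_1$, let $z_j$ be random variables, possibly dependent, and let $\lambda_j,\rho_j>0$ satisfy
\[
\E\exp(\lambda_j|z_j-\theta|)\leq\exp(\lambda_j\rho_j),
\]
with $\lambda_{j+1}\leq2^{-d/\beta}\lambda_j$ for $j<j_1$. Set $I_j=[z_j-\rho_j,z_j+\rho_j]$ and $\widehat\theta=\Pi_{I_{j_0}}\circ\cdots\circ\Pi_{I_{j_1}}(0)$. Then, for every $j$,
\[
\E\exp(\lambda_j|\widehat\theta-\theta|)\leq C_2\exp(2\lambda_j\rho_j),\qquad C_2=1+(1-2^{-d/\beta})^{-1}.
\]
\end{lemma}

Theorem \ref{th:nec} follows from Proposition \ref{prop:low} with $r_0=0$. Indeed, if $t\geq\tau_n$ and $t_{j+1}<t\leq t_j$, then \eqref{eq:eff} gives $\pi(t_j)\leq2\exp(-nt^p\eta(t))$, so that
\[
\eta(t)\leq2^p\,\frac{E(t_j)+\log8}{nt_j^p}\leq C .
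\]
Integrating the first inequality, we get
\[
\I_n(\eta)\leq C\sum_{j:\,t_j\geq\tau_n}(j+1)\frac{E(t_j)+\log8}{nt_j^p}\leq C(b+\log n).
\]
Note that this argument uses \eqref{eq:eff} only on $\G_0$, and that the bound $\eta\leq C$ holds for all estimators.

For Corollary \ref{cor}, observe that $\I_n(\one_{[s,s']})\asymp\log(s'/s)\log(1/s)$. The upper bound is then Theorem \ref{th:nec}. For the lower bound, apply Theorem \ref{th:suf} to a multiple of $\one_{[s,1]}(t)\min\{1,(s'/t)^p\}$, whose integral $\I_n$ has the same order.

We prove Theorem \ref{th:info} in Section \ref{sec:info}, Proposition \ref{prop:low} in Section \ref{sec:low}, and the two lemmas in Section \ref{sec:lem}. The last three sections treat Theorems \ref{th:suf}, \ref{th:fixed} and \ref{th:dim}.

\subsection{Proof of Theorem \ref{th:info}}\label{sec:info}

\begin{proof}
In this proof constants are absolute. Expectations, entropies and the $L^2$ norm $\|\cdot\|$ refer to $P$. We include $U_i$ in $Z_i$, which does not change the likelihood ratios. We extend $(Z_i)$ to an independent, identically distributed sequence indexed by $\mathbb Z$, and set $M_i=M_0$ for $i<0$ and $M_i=M_n$ for $i>n$.

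Let $m_j\geq1$ be the integer for which $\delta_j=2^{-m_j}$ lies in $[\varepsilon_j^{1/7},2\varepsilon_j^{1/7})$. Then
\begin{equation}\label{eq:delta}
\sum_j\delta_j\leq1,\qquad\E\xi_j^4+\E\ell_j^4\leq\delta_j^{14}\sigma_j^2,\qquad\log(1/\varepsilon_j)\leq14m_j .
\end{equation}
Since $\sigma_j^4\leq\E\xi_j^4$, we have $\sigma_j^2\leq\delta_j^{14}$. Hence there is a power of two $T_j\geq1$ with $\delta_j^8\leq T_j\sigma_j^2<2\delta_j^8$. To the index $j$ we attach the set of time scales
\[
\mathcal T_j=\{2^lT_j:0\leq l<6m_j\}.
\]
Every $T\in\mathcal T_j$ satisfies $\delta_j^8\leq T\sigma_j^2\leq\delta_j^2$, and so $T\leq n$ by (B3). Define
\begin{align*}
W_j(i',i)&=\sum_{i'<k\leq i}\xi_j(Z_k)/\sigma_j,\\
A_j(T)&=\frac1{nT}\sum_{i\in\mathbb Z}\big\|\E[W_j(i-T,i)\,|\,M_{i-T},M_i]\big\|^2,\\
B_j(T)&=\frac1{nT}\sum_{i\in\mathbb Z}\big\|\E[W_j(i-2T,i-T)\,|\,M_{i-2T},M_i]\big\|^2 .
\end{align*}
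Thus $A_j(T)$ measures what the state knows of the last $T$ observations, and $B_j(T)$ what it knows of the $T$ observations before those. A term vanishes if its block of observations misses $\{1,\ldots,n\}$. So, for $T\leq n$, only $1\leq i\leq2n$ contribute to $A_j(T)$, and only $1\leq i\leq3n$ to $B_j(T)$. In particular, $A_j(T)\leq2$.

\smallskip
\noindent{\bf First step: the divergence is visible at every time scale.}
Put $d_j=\KL(P^M\|Q_j^M)/(n\sigma_j^2)$. We claim that
\begin{equation}\label{eq:step1}
d_j\leq2A_j(T)+C\delta_j^2,\qquad T\in\mathcal T_j .
\end{equation}
We drop the index $j$. Set
\[
\Lambda_i=\prod_{i-T<k\leq i}(1+\xi(Z_k)),\qquad R_i=\E[\Lambda_i\,|\,M_{i-T},M_i].
\]
Under both $P$ and $Q$, the states form a Markov chain, and $R_i$ is the ratio of the probabilities under $Q$ and $P$ of the transition from $M_{i-T}$ to $M_i$. Along any residue class modulo $T$, the chain starts at $M_0$ and ends at $M_n$. Apply the data processing inequality and the chain rule to each class, and average over the $T$ classes. Since $\E R_i=1$, this gives
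\begin{equation}\label{eq:chain}
\KL(P^M\|Q^M)\leq\frac1T\sum_{i=1}^{2n}\E\phi(R_i),\qquad\phi(u)=u-1-\log u .
\end{equation}
For $u>0$, we have the elementary bounds
\[
\phi(u)\leq(u-1)^2+\log_+\frac1{2u},\qquad\log_+\frac1{2u}\leq(\log u)^4 .
\]
The function $\log_+(1/(2u))$ is convex, so Jensen's inequality yields
\[
\E\phi(R_i)\leq\|R_i-1\|^2+\E(\log\Lambda_i)^4 .
\]
Expanding the product into orthogonal terms, we find
\[
\|\Lambda_i-1-\sigma W(i-T,i)\|^2=(1+\sigma^2)^T-1-T\sigma^2\leq(T\sigma^2)^2\leq\delta^2T\sigma^2 .
\]
Next, $|\E\ell|=\E\phi(e^\ell)\leq\sigma^2+\E\ell^4\leq2\sigma^2$. Also $\ell^2\leq3\xi^2+\ell^4$, so $\E\ell^2\leq4\sigma^2$. As $\log\Lambda_i$ is a sum of $T$ independent copies of $\ell$,
\[
\E(\log\Lambda_i)^4\leq C\big((T\sigma^2)^4+(T\sigma^2)^2+T\delta^{14}\sigma^2\big)\leq C\delta^2T\sigma^2 .
\]
Therefore
\[
\E\phi(R_i)\leq2\sigma^2\big\|\E[W(i-T,i)\,|\,M_{i-T},M_i]\big\|^2+C\delta^2T\sigma^2,
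\]
and \eqref{eq:step1} follows from \eqref{eq:chain}.

\smallskip
\noindent{\bf Second step: old observations must be remembered.}
Given $M_{i-T}$, the observations in $(i-T,i]$ and the state $M_i$ are jointly independent of $M_{i-2T}$. Hence
\[
\E[W_j(i-T,i)\,|\,M_{i-2T},M_{i-T},M_i]=\E[W_j(i-T,i)\,|\,M_{i-T},M_i],
\]
and conditioning only on $(M_{i-2T},M_i)$ cannot increase the norm of this variable. Split $W_j(i-2T,i)$ into its two halves. The triangle inequality in $\ell^2(\mathbb Z;L^2)$ gives
\[
\sqrt{2A_j(2T)}\leq\sqrt{B_j(T)}+\sqrt{A_j(T)} .
\]
Using $(u+v)^2\leq3u^2+\frac32v^2$, we obtain $A_j(2T)\leq\frac32B_j(T)+\frac34A_j(T)$, and by iteration
\[
A_j(2^lT_j)\leq\frac32\sum_{k=0}^{l-1}\Big(\frac34\Big)^{l-1-k}B_j(2^kT_j)+2\Big(\frac34\Big)^l .
\]
Sum this over $3m_j\leq l<6m_j$ and use \eqref{eq:step1}. Since $(3/4)^{3m_j}\leq\delta_j$ and $m_j\delta_j\leq1$, we get
\begin{equation}\label{eq:step2}
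m_jd_j\leq4\sum_{T\in\mathcal T_j}B_j(T)+C\delta_j .
\end{equation}

\smallskip
\noindent{\bf Third step: the cost of one time scale.}
Fix $i$ and a power of two $T$. In this step, sums over $j$ are restricted to those $j$ for which $T\in\mathcal T_j$. Let $\mathbf Z$ be the block of observations in $(i-2T,i-T]$, and let $\mathbf M=(M_{i-2T},M_i)$. The block $\mathbf Z$ is independent of $M_{i-2T}$, and the law of $M_i$ given $(M_{i-2T},\mathbf Z)$ depends only on $M_{i-T}$. So the mutual information between $\mathbf Z$ and $\mathbf M$ equals
\[
H_i(T):=H(M_i|M_{i-2T})-H(M_i|M_{i-T})\geq0,
\]
where $H$ denotes entropy. We claim that
\begin{equation}\label{eq:step3}
\sum_j\frac1T\big\|\E[W_j(i-2T,i-T)\,|\,\mathbf M]\big\|^2\leq32\,\Gamma H_i(T)+16\sum_j\delta_j^2 .
\end{equation}
Let $\widetilde\xi_j$ be $\xi_j\one\{|\xi_j|\leq\delta_j^6\}$ minus its mean. Then $|\widetilde\xi_j|\leq2\delta_j^6$, $\|\widetilde\xi_j\|\leq\sigma_j$ and, by \eqref{eq:delta}, $\|\xi_j-\widetilde\xi_j\|\leq\delta_j\sigma_j$. Put
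\[
V_j=\frac1{\sigma_j\sqrt T}\sum_{i-2T<k\leq i-T}\widetilde\xi_j(Z_k),\qquad y_j=\E[V_j\,|\,\mathbf M].
\]
We have
\begin{equation}\label{eq:V}
\big\|T^{-1/2}W_j(i-2T,i-T)-V_j\big\|\leq\delta_j,\qquad\E V_j^4\leq3+\frac{4\delta_j^{12}}{T\sigma_j^2}\leq7 .
\end{equation}
Let $(\lambda_j)$ be real numbers with $|\lambda_j|\leq1/(2\delta_j)$. The centered variable $\sum_j\lambda_j\widetilde\xi_j/(\sigma_j\sqrt T)$ is bounded by $\sum_j\delta_j\leq1$, because $\sigma_j\sqrt T\geq\delta_j^4$. By (B1) and the triangle inequality, its variance is at most $(\sqrt\Gamma+1)^2T^{-1}\sum_j\lambda_j^2$. Since $e^u\leq1+u+u^2$ for $|u|\leq1$,
\[
\log\E\exp\Big(\sum_j\lambda_jV_j\Big)\leq4\Gamma\sum_j\lambda_j^2 .
\]
Now use the variational inequality $\KL(\mu\|\nu)\geq\int u\,d\mu-\log\int e^u\,d\nu$. For each value of $\mathbf M$, we apply it to the conditional law $\mu$ and the unconditional law $\nu$ of $\mathbf Z$, with $u=\sum_j\lambda_jV_j$ and
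\[
\lambda_j=\frac{y_j}{8\Gamma}\one\{|y_j|\leq1/\delta_j\}.
\]
Averaging over $\mathbf M$, we obtain
\[
H_i(T)\geq\frac1{16\Gamma}\sum_j\E\big[y_j^2\one\{|y_j|\leq1/\delta_j\}\big].
\]
Moreover, $\E[y_j^2\one\{|y_j|>1/\delta_j\}]\leq\delta_j^2\E V_j^4\leq7\delta_j^2$. By \eqref{eq:V}, the $j$th term on the left of \eqref{eq:step3} is at most $2\E y_j^2+2\delta_j^2$. This proves \eqref{eq:step3}.

\smallskip
\noindent{\bf Last step: the costs add up.}
For each $i$, the sum of $H_i(T)$ over $T=1,2,4,\ldots$ telescopes, and is at most $H(M_i)\leq b$. Summing \eqref{eq:step3} over these $T$ and over $1\leq i\leq3n$, we get
\[
\sum_j\sum_{T\in\mathcal T_j}B_j(T)\leq96\,\Gamma b+288\sum_jm_j\delta_j^2\leq C\,\Gamma b .
\]
Together with \eqref{eq:step2} and \eqref{eq:delta}, this proves the theorem.
\end{proof}

\subsection{Proof of Proposition \ref{prop:low}}\label{sec:low}

\begin{proof}
Let $P$ and $Q_t$ be the laws of one observation under $r_0$ and $r_0+\psi_t$. Then
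\[
\ell_t=\psi_t(X)\big(Y-r_0(X)\big)-\tfrac12\psi_t(X)^2 .
\]
Since $0\leq\psi_t\leq3t\leq3$, Gaussian integration gives
\[
\E[\xi_s\xi_t|X]=e^{\psi_s(X)\psi_t(X)}-1,\qquad\E[\xi_t^4+\ell_t^4|X]\leq C\psi_t(X)^4 .
\]
It follows that $\sigma_t^2\asymp t^p$, that $\KL(P\|Q_t)=\frac12\E\psi_t(X)^2\leq\sigma_t^2/2$, and that
\begin{equation}\label{eq:gram}
\E\xi_t^4+\E\ell_t^4\leq C_*^2t^2\sigma_t^2,\qquad0\leq\frac{\E\xi_s\xi_t}{\sigma_s\sigma_t}\leq C\Big(\frac st\Big)^{d/(2\beta)}\quad(s\leq t),
\end{equation}
for some constant $C_*$.

As $\psi_t(x)=3t$, the test which rejects $P$ when $|\widehat r_n-r_0(x)|>t$ has both error probabilities at most $\pi(t)$. The two errors of a test between laws $\mu$ and $\nu$ add up to at least $\frac12e^{-\KL(\mu\|\nu)}$, and to at least $1-\sqrt{\KL(\mu\|\nu)/2}$ (see \cite[Lemmas 2.5 and 2.6]{Tsy09}). The first bound gives $E(t)\leq n\sigma_t^2/2\leq Cnt^p$ and, for a $b$-bit estimator,
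\[
E(t)\leq\KL(P^M\|Q_t^M).
\]
The second shows that $E(t)>0$ implies $n\sigma_t^2\geq1$.

Put $\varepsilon_j=C_*t_j$, and choose a constant $j_0$ with $\sum_{j\geq j_0}\varepsilon_j^{1/7}\leq1/2$. Consider the laws $Q_{t_j}$ for the finitely many $j\geq j_0$ such that $E(t_j)>0$. They satisfy (B2) and (B3). By \eqref{eq:gram}, their correlation matrix has bounded row sums, so (B1) holds with $\Gamma\leq C$. Since $\log(1/\varepsilon_j)\geq c(j+1)$, Theorem \ref{th:info} bounds the sum over $j\geq j_0$ by $Cb$. The terms $j<j_0$ contribute at most $C$.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:one} and \ref{lem:proj}}\label{sec:lem}

\begin{proof}[Proof of Lemma \ref{lem:one}]
Fix a bounded kernel $K$, supported in the unit ball, with integral one and with vanishing moments of orders $1,\ldots,\lceil\beta\rceil-1$. Let $h=t^{1/\beta}$, so that $h^d=t^{p-2}$. Let $\zeta_i$ and $\zeta_i'$ be obtained from
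\[
K\Big(\frac{x-X_i}h\Big)\qquad\text{and}\qquad Y_i\one\{|Y_i|\leq1/t\}K\Big(\frac{x-X_i}h\Big)
\]
by rounding toward zero to a multiple of $t$. As $1/t\leq m$, their partial sums can be kept exactly with $C\log(2m)$ bits. Set
\[
\widehat f=\frac1{mh^d}\sum_{i\leq m}\zeta_i,\qquad\widehat a=\frac1{mh^d}\sum_{i\leq m}\zeta_i' .
\]
Let $\widetilde r$ be $\Pi_{[-L^2,L^2]}\big(\widehat a/\max\{\widehat f,1/L\}\big)$, rounded in the same way. Since $|a(x)|\leq L$ and $f(x)\geq1/L$,
\begin{equation}\label{eq:ratio}
|\widetilde r-r(x)|\leq t+L^3\big(|\widehat a-a(x)|+|\widehat f-f(x)|\big).
\end{equation}
The biases of $\widehat f$ and $\widehat a$ are at most $Ct$. Indeed, smoothing contributes $Ch^\beta$ by (A1), while truncation and rounding contribute $Ct$ by (A3).

Let $\zeta$ be either $\zeta_1$ or $\zeta_1'$. Then $|\zeta|\leq\|K\|_\infty(1+|Y_1|)\one\{|X_1-x|\leq h\}$. For $|u|\leq u_0:=1/(2\|K\|_\infty)$, (A3) gives
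\[
\E e^{u\zeta}\leq1+u\E\zeta+u^2\E\big[\zeta^2e^{|u\zeta|}\big]\leq\exp\big(u\E\zeta+Cu^2h^d\big).
\]
Taking $u=\pm u_0t$, and using the bias bound and $mt^p\geq1$, we get
\[
\E\exp\big(u_0mt^{p-1}|\widehat a-a(x)|\big)\leq\exp(Cmt^p),
\]
and likewise for $\widehat f$. Put $c_0=u_0/(2L^3)$. By \eqref{eq:ratio} and the Cauchy--Schwarz inequality, the claim holds for $\lambda=c_0mt^{p-1}$. Jensen's inequality extends it to smaller $\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:proj}]
Put $\Delta_i=\dist(\theta,I_i)=(|z_i-\theta|-\rho_i)_+$. The assumption gives $\E e^{\lambda_i\Delta_i}-1\leq1$. For every $z$, the point $\Pi_{I_i}z$ lies between $z$ and $\Pi_{I_i}\theta$, so that
\[
|\Pi_{I_i}z-\theta|\leq\max\{|z-\theta|,\Delta_i\}.
\]
Just after the projection onto $I_j$, the distance to $\theta$ is at most $2\rho_j+\Delta_j$. Hence $|\widehat\theta-\theta|\leq2\rho_j+\max_{i\leq j}\Delta_i$. By convexity of the exponential,
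\[
\exp\Big(\lambda_j\max_{i\leq j}\Delta_i\Big)\leq1+\sum_{i\leq j}\big(e^{\lambda_j\Delta_i}-1\big)\leq1+\sum_{i\leq j}\frac{\lambda_j}{\lambda_i}\big(e^{\lambda_i\Delta_i}-1\big).
\]
The expectation of the right side is at most $C_2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:suf}}\label{sec:suf}

\begin{proof}
It is enough to reach efficiency $c\eta$ with $C(\log n+\I_n(\eta))$ bits, and then to apply this result to a small constant multiple of $\eta$. Running Lemma \ref{lem:one} on a fixed fraction of the sample would cost order $\log n$ bits per level, where we can afford only $\log(1/t)$. We therefore treat the coarse levels on short blocks, and pass their results to longer blocks by repeated averaging.

\smallskip
\noindent{\bf First step: smoothing the efficiency.}
For $j\geq0$, set
\[
w_j=\max\Big\{2^{-j},\ \max_{i:\,t_i\geq\tau_n}2^{-|i-j|}\eta(t_i)\Big\},\qquad\varphi_j=w_jt_j^p,\qquad\mu_j=c_0\varphi_j/t_j .
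\]
Then $w_0=1$, $w_j\leq1$ and $1/2\leq w_{j+1}/w_j\leq2$. Consequently,
\begin{equation}\label{eq:reg}
2^{-p-1}\varphi_j\leq\varphi_{j+1}\leq\varphi_j/2,\qquad\mu_{j+1}\leq2^{-d/\beta}\mu_j .
\end{equation}
Since $t^p\eta(t)$ is nondecreasing, $\eta\geq2^{-p}\eta(t_i)$ on $[t_i,t_{i-1}]$ whenever $i\geq1$ and $t_i\geq\tau_n$. Thus
\begin{equation}\label{eq:budget}
\sum_{j\geq0}(j+1)w_j\leq C+C\sum_{i:\,t_i\geq\tau_n}(i+1)\eta(t_i)\leq C\big(1+\I_n(\eta)\big).
\end{equation}
Let $J$ be the largest integer with $n\varphi_J\geq2$; then $J\leq\log_2n$. Put $J_k=\min\{2^k-1,J\}$, and let $k_*$ be the first $k$ with $J_k=J$. For $k\leq k_*$, let $N_k$ be the smallest power of two with $N_k\varphi_{J_k}\geq1$. By \eqref{eq:reg},
\[
N_{k-1}\text{ divides }N_k,\qquad\log N_k\leq C2^k,\qquad cn\leq N_{k_*}\leq n .
\]
Finally, fix an integer $C_1\geq\max\{L^2,\,2C_0+c_0^{-1}\log C_2\}$.

\smallskip
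\noindent{\bf Second step: the estimator.}
We define by induction an estimator $\widehat\theta_k$ based on a block of $N_k$ observations, starting from $\widehat\theta_0=0$. For $1\leq k\leq k_*$, two computations are run in parallel on the block.

(a) Cut the block into $N_k/N_{k-1}$ consecutive pieces, compute $\widehat\theta_{k-1}$ on each, and let $\overline\theta$ be the average of the results. Let $I_{J_{k-1}}$ be the interval with center $\overline\theta$ and radius $C_1t_{J_{k-1}}$.

(b) For each $j$ with $J_{k-1}<j\leq J_k$, apply Lemma \ref{lem:one} with $t=t_j$ to $n_j=\lceil w_jN_k\rceil$ consecutive observations of the block. Their positions are nonrandom and are chosen in the last step. The lemma applies because $n_jt_j^p\geq N_k\varphi_j\geq1$. Let $I_j$ be the interval of radius $C_0t_j$ centered at the result.

We then set
\[
\widehat\theta_k=\Pi_{I_{J_{k-1}}}\circ\Pi_{I_{J_{k-1}+1}}\circ\cdots\circ\Pi_{I_{J_k}}(0).
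\]
The estimator $\widehat r_n$ is $\widehat\theta_{k_*}$, computed on the first $N_{k_*}$ observations.

\smallskip
\noindent{\bf Third step: its deviations.}
We prove by induction on $k$ that, for $0\leq j\leq J_k$,
\begin{equation}\label{eq:ind}
\E\exp\big(N_k\mu_j|\widehat\theta_k-r(x)|\big)\leq\exp(N_k\mu_j\rho_{j,k}),\qquad
\rho_{j,k}=C_1\Big(t_j+\sum_{l<k:\,J_l\geq j}t_{J_l}\Big).
\end{equation}
For $k=0$, this follows from $|r(x)|\leq L^2$. Assume it for $k-1$, and put $\lambda_j=N_k\mu_j$. The triangle inequality and the independence of the pieces in (a) give
\begin{equation}\label{eq:avg}
\E\exp\big(\lambda_j|\overline\theta-r(x)|\big)\leq\exp(\lambda_j\rho_{j,k-1}),\qquad j\leq J_{k-1}.
\end{equation}
Since $|\widehat\theta_k-\overline\theta|\leq C_1t_{J_{k-1}}$, this proves \eqref{eq:ind} for $j\leq J_{k-1}$.

For the remaining $j$, we use Lemma \ref{lem:proj}. Its moment assumption holds for the interval in (a) by \eqref{eq:avg}, because $\rho_{J_{k-1},k-1}=C_1t_{J_{k-1}}$. It holds for the intervals in (b) by Lemma \ref{lem:one}, because $\lambda_j\leq c_0n_jt_j^{p-1}$. The decay of $(\lambda_j)$ is \eqref{eq:reg}. For $J_{k-1}<j\leq J_k$ we have $\lambda_jt_j\geq c_0$, so
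\[
\E\exp\big(\lambda_j|\widehat\theta_k-r(x)|\big)\leq C_2\exp(2C_0\lambda_jt_j)\leq\exp(C_1\lambda_jt_j).
\]
This completes the induction.

Since $\rho_{j,k}\leq3C_1t_j$ and $N_{k_*}\geq cn$, Markov's inequality gives
\begin{equation}\label{eq:dyadic}
\PP\big[|\widehat r_n-r(x)|>4C_1t_j\big]\leq\exp(-cn\varphi_j),\qquad j\leq J .
\end{equation}
Let $t\in[\tau_n,1]$. Choose $i$ and $j$ with $t_{i+1}<t\leq t_i$ and $4C_1t_j\leq t<8C_1t_j$. Then $|i-j|\leq C$, so $t^p\eta(t)\leq\varphi_i\leq C\varphi_j$. If $j\leq J$, then \eqref{eq:dyadic} gives \eqref{eq:eff} with $c\eta$ in place of $\eta$. If $j>J$, then $nt^p\eta(t)\leq C$, and the same bound is trivial for $c$ small enough.

\smallskip
\noindent{\bf Last step: its memory.}
By induction, $\widehat\theta_k$ and the endpoints of the intervals used at stage $k$ are multiples of $t_{J_k}/N_k$, and are bounded by a constant. Each takes $C2^k$ bits. So do the running sum in (a) and each instance of Lemma \ref{lem:one} in (b).

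It remains to schedule (b). Note that $n_j\leq\min\{N_k,2w_jN_k\}$. Split the indices $J_{k-1}<j\leq J_k$ greedily into groups of consecutive indices with $\sum n_j\leq N_k$. The total of any two neighboring groups exceeds $N_k$, so there are at most $1+4\sum_{J_{k-1}<j\leq J_k}w_j$ groups. The groups work in parallel, and each treats its indices one after the other, in decreasing order.

A group need not store its past intervals. Indeed,
\[
\Pi_I\circ\Pi_{[u,v]}=\Pi_{[\Pi_Iu,\,\Pi_Iv]},
\]
so the composition of its projections is described by two endpoints. A group therefore uses $C2^k$ bits. At any time, at most one copy of each stage is running. The indices of stage $k$ satisfy $j\geq2^{k-1}$, and $2^{k_*}\leq2J+1$. By \eqref{eq:budget}, the total number of bits is at most
\[
C\sum_{k=1}^{k_*}2^k\Big(1+\sum_{J_{k-1}<j\leq J_k}w_j\Big)\leq C\big(\log n+\I_n(\eta)\big).\qedhere
\]
\end{proof}

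\subsection{Proof of Theorem \ref{th:fixed}}

\begin{proof}
(i) On the observations with indices in $(2^l,2^{l+1}]$, $l\geq1$, run the estimator of Theorem \ref{th:suf} with $\eta\equiv1$. It uses $O(l^2)$ bits. Store its output, and report it at the times $2^{l+1}\leq n<2^{l+2}$. The reported value is based on at least $n/4$ observations. Hence
\[
\PP\big[|\widehat r_n-r(x)|>t\big]\leq2\exp(-cnt^p)
\]
for all $n\geq4$ and $0<t\leq1$, the bound being trivial for $nt^p\leq4$ if $c$ is small. Take $t=1/v_n$.

(ii) Let $r_0$ be bounded and measurable. For large $n$, the sum of $j+1$ over the indices with $\tau_n^{1/2}\leq t_j\leq\tau_n^{1/4}$ is at least $c\log^2n$. By Proposition \ref{prop:low}, one of these levels, say $s$, satisfies
\[
\pi(s)\geq\frac14\exp\Big(-\frac{Cb_n}{\log^2n}\,ns^p\Big),\qquad ns^p\geq\sqrt n .
\]
Start from $r^{(0)}=0$ and apply this repeatedly, with $r_0=r^{(k-1)}$. We obtain integers $n_k$, levels $s_k\in[\tau_{n_k}^{1/2},\tau_{n_k}^{1/4}]$ and functions $r^{(k)}\in\{r^{(k-1)},r^{(k-1)}+\psi_{s_k}\}$ such that
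\[
\PP_{r^{(k)}}\big[|\widehat r_{n_k}-r^{(k)}(x)|>s_k\big]>\exp(-n_ks_k^p/k).
\]
The law of $n_k$ observations is continuous in total variation as a function of $r$, for the uniform norm. So there is $\alpha_k\in(0,s_k/2)$ such that $\|r-r^{(k)}\|_\infty\leq\alpha_k$ implies
\begin{equation}\label{eq:hump}
\PP_r\big[|\widehat r_{n_k}-r(x)|>s_k/2\big]\geq\exp(-n_ks_k^p/k).
\end{equation}
At each step, $n_k$ can be taken arbitrarily large, and then $s_k$ is arbitrarily small. We may thus arrange that $n_k>n_{k-1}$, that $s_k\leq4^{-\beta}s_{k-1}$, and that $3s_k\leq2^{-k}\min_{l<k}\alpha_l$. Then $r=\lim r^{(k)}$ belongs to $\Sigma(\beta,L_1)$ by \eqref{eq:bumps}, and satisfies \eqref{eq:hump} for every $k$.

Put $v_{n_k}=2/s_k$, and $v_n=\tau_n^{-1/4}$ for all other $n$. This sequence is admissible and tends to infinity. By \eqref{eq:hump}, the normalized logarithm in the theorem is at least $-2^p/k$ at $n=n_k$.
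\end{proof}

\subsection{Proof of Theorem \ref{th:dim}}

\begin{proof}
(i) We have seen that $\eta\leq C$ for every estimator. After each update, round the state to the nearest point of $n^{-\kappa-2}\mathbb Z^D$, and enter an absorbing state if its norm exceeds $n^\kappa+1$. This defines a $b$-bit estimator $\widehat r_n'$ with $b\leq C\kappa D\log n$.

Suppose that $\max_i|Y_i|\leq n$, and introduce the roundings one at a time, in chronological order. Each of them moves the later states and the output by at most $n^{-2}$. So the absorbing state is not reached, and $|\widehat r_n'-\widehat r_n|\leq1/n\leq\tau_n$. On $\G_0$, the event $\max_i|Y_i|>n$ has probability at most $2n\exp(-(n-L_1)^2/2)$. For $n$ large and $2\tau_n\leq t\leq1$, we deduce that
\[
\PP\big[|\widehat r_n'-r(x)|>t\big]\leq4\exp\big(-n(t/2)^p\eta(t/2)\big)\qquad\text{on }\G_0 .
\]
Since $\min\{1,4e^{-u}\}\leq2e^{-u/2}$, the estimator $\widehat r_n'$ satisfies \eqref{eq:eff} on $\G_0$ with the function $2^{-p-1}\eta(t/2)\one\{t\geq2\tau_n\}$. The proof of Theorem \ref{th:nec} then gives
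\[
\int_{\tau_n}^{1/2}\eta(s)\log\frac1{2s}\,\frac{ds}s\leq C\kappa D\log n .
\]
For $s\leq1/4$ we have $\log(1/s)\leq2\log(1/(2s))$, and the levels $s\geq1/4$ contribute at most $C$ to $\I_n(\eta)$. This proves (i).

(ii) Put
\[
D'=\lfloor(D-1)/2\rfloor,\qquad R=\lceil(1+\log_2n)/D'\rceil,\qquad m=\lfloor n/R\rfloor,
\]
so that $m/n\geq c\min\{1,D/\log n\}$. There are at most $RD'$ indices $j\geq0$ with $mt_j^p\geq1$. Treat them in decreasing order, $D'$ at a time, on $R$ successive blocks of length $m$. For each current index, keep the two sums of Lemma \ref{lem:one}. One more coordinate holds the estimate, which starts at $0$. At the end of a block, project the estimate successively onto the intervals $[\widetilde r_j-C_0t_j,\widetilde r_j+C_0t_j]$, and reset the sums. Here $\widetilde r_j$ is the estimator of Lemma \ref{lem:one} without its final rounding, which satisfies the same moment bound.

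Each $\widetilde r_j$ is a $C$-Lipschitz function of its two sums. Each projection is $1$-Lipschitz in the pair formed by the estimate and $\widetilde r_j$, for the maximum norm. All coordinates are bounded by $Cn^2$. So the algorithm is $3$-stable for $n\geq C$. Lemma \ref{lem:proj} with $\lambda_j=c_0mt_j^{p-1}$ gives
\[
\PP\big[|\widehat r_n-r(x)|>4C_1t_j\big]\leq\exp(-cmt_j^p)\qquad\text{whenever }mt_j^p\geq1 .
\]
Passing from dyadic levels to all levels as after \eqref{eq:dyadic}, we obtain the efficiency $cm/n$.
\end{proof}

\end{document}
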